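# Hybrid spectral gradient method with root-exponential convergence to the global minimum of a subanalytic function

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of La Cruz and Noguera for their hybrid of a genetic algorithm and the Barzilai–Borwein method states that the gradients tend to zero if the objective is continuously differentiable and has a compact level set. We add a crossover operator based on extrapolation. Suppose in addition that the objective is subanalytic near one global minimizer and that the line search tolerances decay geometrically. Then, almost surely, the $k$-th value exceeds the global minimum by $O(e^{-c\sqrt k})$. The minimizers may be nonisolated and arbitrarily degenerate. With finite-difference Newton steps inside the operator, the error of the best value is $O(\exp(-e^{ck}))$. The bounds assume exact arithmetic, and their constants depend on the objective and on the random outcome. Without the operator the rate can be polynomial, and no method attains such rates for all $C^\infty$ functions.

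**Keywords** Global minimization · Genetic algorithms · Barzilai–Borwein method · Richardson extrapolation · Subanalytic functions

**Mathematics Subject Classification** 65K10 · 90C26 · 90C59

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

for a continuously differentiable $f$, with the aim of approximating the global minimum value $f_*$.

The Barzilai–Borwein (BB), or spectral gradient, method [3] is the iteration

$$x_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad \lambda_k=\frac{\Delta x^T\Delta x}{\Delta x^T\Delta g}, \tag{2}$$

where $\Delta x=x_k-x_{k-1}$ and $\Delta g=\nabla f(x_k)-\nabla f(x_{k-1})$. It is usually run with a nonmonotone line search [15,21].

For Lipschitz gradients, such line searches reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations [13]. The Łojasiewicz inequality gives local rates, but these are only polynomial when its exponent exceeds $1/2$ [1,20]. Davis, Drusvyatskiy and Jiang [6] showed that gradient descent with adaptive steps can do much better at a degenerate minimizer. For smooth functions with fourth-order growth, and a starting point near a minimizer, they need $O(\log^2(1/\varepsilon))$ evaluations.

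Random search converges to the global minimum under weak assumptions [22], but slowly, and so it is often combined with a local method. Dong and Tong [7] couple gradient descent with Langevin dynamics. For a unique global minimizer they obtain a linear rate if $f$ is strongly convex near it, and $O(1/\varepsilon)$ iterations if $f$ is only convex there. Engquist, Ren and Yang [11] obtain an algebraic rate, also under uniqueness and local strong convexity. Huynh and Engquist [14] prove almost sure quadratic convergence of a randomized Newton method, with assumptions that include a unique minimizer and a known optimal value.

The Hybrid Spectral Gradient (HSG) method of La Cruz and Noguera [16] runs a genetic algorithm (GA) around each BB iterate. Their Theorem 2.1 states that $\nabla f(x_k)\to0$ when a certain level set is compact. Global optimality is observed only numerically, and no rate is given.

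Our purpose is to obtain global optimality at a fast rate without convexity, uniqueness or a prescribed order of growth. We add one crossover operator to HSG. Under the hypotheses of [16] the gradients still tend to zero, and $f(x_k)\to f_*$ almost surely. The main result is that, if $f$ is also subanalytic near one global minimizer and the line search tolerances decay geometrically, then almost surely

$$f(x_k)-f_*\le Ce^{-c\sqrt k}.$$

Here $C,c>0$ depend on $f$, the parameters and the random outcome. This covers real analytic functions and $C^1$ semialgebraic functions. Thus the order $\log^2(1/\varepsilon)$ of [6] is reached globally and for every order of degeneracy in this class. The operator uses one evaluation of $f$ and $\nabla f$ per iteration and no matrices. A variant that solves linear systems needs only $O(\log\log(1/\varepsilon))$ iterations, in the same almost sure sense. We know of no earlier bound of either type for global minimization that allows arbitrary degeneracy.

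The operator solves regularized problems whose conditioning does not depend on the target accuracy, and extrapolates their solutions to zero regularization. Its ingredients have a long history. Extrapolation along penalty and regularization paths appears in [12] and [2]. Extrapolation in a fractional power of the parameter is the method of Morgan, Sommese and Wampler [18] for singular roots of analytic systems, and it is also used in interior-point methods [23]. Regularity for almost every choice of a parameter is the principle behind [5] and [10]. Our contribution is to combine these ideas into a global method and to prove its rates.

Section 2 describes the method and proves the convergence results. Section 3 gives two lower bounds, and Sect. 4 contains final remarks.

## 2 Hybrid spectral gradient method with extrapolation

Section 2.1 presents the genetic operators and Sect. 2.2 the algorithm. The main theorem is proved in Sect. 2.3, and the faster variant is treated in Sect. 2.4. The norm is Euclidean, $B(x,R)$ is a closed ball, and arithmetic is exact.

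Fix $0<\lambda_{\min}\le1\le\lambda_{\max}$, $\gamma\in(0,1)$ and $0<\sigma_1<\sigma_2<1$. A *spectral step* for a $C^1$ function $F$, from a point $v$ and with tolerance $\delta\ge0$, is computed as follows. The first trial length $\lambda$ is the quotient in (2) for $F$, replaced by $1$ if it is undefined or outside $[\lambda_{\min},\lambda_{\max}]$. It is multiplied by factors in $[\sigma_1,\sigma_2]$, chosen by a fixed measurable rule, until

$$F(v-\lambda\nabla F(v))\le F(v)+\delta-\gamma\lambda^2\|\nabla F(v)\|^2. \tag{3}$$

The result is $v-\lambda\nabla F(v)$. Condition (3) holds for all small $\lambda$, so the number of trials is finite.

### 2.1 Genetic operators for unconstrained minimization

We write $\mathrm{GA}(z)$ for the output of the genetic search of [16], specified as follows. The initial population consists of $N\ge2$ independent uniform points of the box $z+[-r,r]^n$. Each of $G\ge1$ generations keeps the best individual and adds $N-1$ children. A child takes each coordinate from one of its selected parents. It is then mutated, independently and with a positive probability that may depend on the generation, by adding a vector with law $\mathcal N(0,\xi^2I)$, $\xi>0$. The output is the best individual of the last generation.

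We now define the new operator. For a point $y$, an integer $q\ge1$ and $s>0$, put

$$F_s(x)=f(x)+\frac{s^q}{2}\|x-y\|^2. \tag{4}$$

For an integer $m\ge1$ and $i=0,\dots,m$, define

$$s_i=1-\frac{i}{2m},\qquad \omega_i=\prod_{l\ne i}\frac{s_l}{s_l-s_i}=(-1)^{m-i}\frac{m}{2m-i}\binom{2m}{m}\binom mi .$$

These are the Lagrange weights for evaluation at $0$. Therefore

$$\sum_{i=0}^m\omega_iT(s_i)=T(0)\ \text{ for polynomials } T \text{ of degree at most } m,\qquad \sum_{i=0}^m|\omega_i|\le8^m. \tag{5}$$

The *extrapolation crossover* of parents $u_0,\dots,u_m$ is the child $\sum_i\omega_iu_i$. It is a relative, with many parents, of Wright's linear crossover [24]. The parents are approximate stationary points of the functions (4). They are produced by the following process, which we call a *family*.

**Algorithm 1 (Family)**

*Start:* Draw independently $y,u\sim\mathcal N(x_0,\xi^2I)$, a uniform $h\in(0,1)$, and an integer $q$ with $\mathbb P(q=l)=2^{-l}$ for $l\ge1$.

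For $m=1,2,4,8,\dots$ carry out the following *round*.

1. Set $w=u$ and $\bar w=0$.
2. For $i=0,\dots,m$:
   - apply spectral steps for $F_{hs_i}$ with tolerance $0$ to $w$, until $\|\nabla F_{hs_i}(w)\|\le16^{-m}$;
   - set $u_i=w$ and $\bar w=\bar w+\omega_iu_i$.
3. Release the child $\bar w$.

**Remark 1**

(i) We divide the work into *moves*. A move is the first stopping test at a new index $i$, one line search trial together with the ensuing test, or the release of a child. Round $m$ has at least $m+2$ moves.

(ii) A move needs at most one evaluation of $f$ and of $\nabla f$. A family stores $O(n)$ numbers, since the parents need not be kept.

(iii) To see the role of $q$, take $f(x)=x^4$ and $y\ne0$. The minimizer of $F_s$ solves $4x^3=s^q(y-x)$. For $q=3$ it is an analytic function of $s$ at $s=0$.

### 2.2 The algorithm

Let $\eta_k>0$ satisfy $\sum_k\eta_k\le\eta<\infty$, and put

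$$\tau_k=\sum_{l\ge k}\eta_l,\qquad \Omega_0=\{x:f(x)\le f(x_0)+\eta\}.$$

The algorithm uses independent families, numbered $j=0,1,2,\dots$. Each is created when it is first called.

**Algorithm 2 (HSG with extrapolation)**

*Start:* Choose $x_0\in\mathbb R^n$. For $k=0,1,2,\dots$:

1. Obtain $z_k$ from $x_k$ by a spectral step for $f$ with tolerance $\eta_k$.
2. Set $w_k=\mathrm{GA}(z_k)$.
3. Let $2^j$ be the largest power of $2$ dividing $k+1$. Make one move of family $j$. If it releases a child $\bar w$ with $f(\bar w)<f(w_k)$, set $w_k=\bar w$.
4. If $f(w_k)<f(z_k)$, set $x_{k+1}=w_k$.
5. Otherwise, set $x_{k+1}=(x_k+z_k)/2$ if $f(x_k)<f(z_k)$ and $f((x_k+z_k)/2)\le f(z_k)$, and set $x_{k+1}=z_k$ if not.

**Remark 2**

(i) In all cases

$$f(x_{k+1})\le\min\{f(z_k),f(w_k)\}. \tag{6}$$

Together with (3), this gives

$$f(x_l)\le f(x_k)+\tau_k\qquad(l\ge k). \tag{7}$$

(ii) Without Step 3 this is HSG with two adjustments. We do not stop at stationary points, and we test the midpoint in Step 5. In [16] the midpoint is taken without evaluating $f$ there, so the descent inequality (9) of that paper is not guaranteed.

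(iii) The analysis uses only that the first trial length lies in $[\lambda_{\min},\lambda_{\max}]$. The safeguarded formula of [16] may therefore be used in Step 1.

(iv) During the first $k$ iterations, at most $1+\log_2k$ families are created, and family $j$ makes at least $\lfloor k/2^{j+1}\rfloor$ moves. This way of sharing time goes back to Levin [17].

(v) If $\Omega_0$ is compact and $\nabla f$ is locally Lipschitz, Step 1 takes a bounded number of trials. Bounds on iterations are then also bounds on evaluations, up to a constant factor.

### 2.3 Convergence analysis

Four propositions precede the main theorem. The first is the argument of [16], in a form that applies to both algorithms.

**Proposition 2.1** *Let $F$ be $C^1$, let $\delta_k\ge0$ be summable, and assume that $\{F\le F(v_0)+\sum_k\delta_k\}$ is compact. Let $v_k^+$ be the result of a spectral step from $v_k$ with tolerance $\delta_k$, and suppose that $F(v_{k+1})\le F(v_k^+)$ for all $k$. Then all $v_k$ and $v_k^+$ lie in this set, and $\nabla F(v_k)\to0$.*

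*Proof* Let $g_k=\nabla F(v_k)$ and let $\lambda_k$ be the accepted length. Summing (3) gives the inclusion and $\sum_k\lambda_k^2\|g_k\|^2<\infty$.

If $g_k\not\to0$, there is a subsequence with $v_k\to\bar v$ and $\nabla F(\bar v)\ne0$. Along it $\lambda_k\to0$. So eventually a previous trial $\lambda_k'\le\lambda_k/\sigma_1$ was rejected, that is,

$$\frac{F(v_k-\lambda_k'g_k)-F(v_k)}{\lambda_k'}>-\gamma\lambda_k'\|g_k\|^2.$$

By the mean value theorem, the limit is $-\|\nabla F(\bar v)\|^2\ge0$, a contradiction. □

If $f$ is bounded below, each $F_s$ is coercive. Hence every round of every family ends after finitely many moves.

We say that $f$ is *subanalytic near* $x_*$ if its graph over some ball $B(x_*,R)$ is a subanalytic set. This holds if $f$ is real analytic or semialgebraic near $x_*$. Being compact, the graph is then globally subanalytic. We call globally subanalytic sets and maps *definable*, and use the following standard facts [4,8,9].

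- **(S1)** Sets described by first-order formulas in definable sets and polynomials are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.
- **(S2)** A definable function on an open subset of $\mathbb R^n$ is analytic on a definable open set whose complement in the domain has dimension less than $n$. Definable maps do not increase dimension. A definable subset of $\mathbb R^d$ of dimension less than $d$ has measure zero.
- **(S3)** If $p:(0,t_0)\to\mathbb R^d$ is bounded and definable, then for some integer $q\ge1$ the map $s\mapsto p(s^q)$ is given by a convergent power series for small $s>0$.
- **(S4)** If $\varphi,\psi$ are continuous and definable on a compact set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\alpha$ for some $C,\alpha>0$.

The next proposition provides an analytic curve of nondegenerate minimizers that ends at a global minimizer of $f$.

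**Proposition 2.2** *Let $f$ be $C^1$ and subanalytic near a global minimizer $x_*$. For almost every $y$ in a neighbourhood of $x_*$, there are an integer $q\ge1$, a number $\bar s>0$ and a definable curve $x:[0,\bar s)\to\mathbb R^n$ such that:*

*(a) $x(s)$ is the sum of a convergent power series in $s$, and $f(x(0))=f_*$;*

*(b) for $0<s<\bar s$, the function $f$ is analytic near $x(s)$, $\nabla F_s(x(s))=0$, and $\nabla^2F_s(x(s))$ is positive definite;*

*(c) there is an integer $b\ge1$ such that, for all small $h>0$ and all $s\in[h/2,h]$, we have $\nabla^2F_s(x(s))\succeq h^bI$, and $\nabla^2F_s$ exists and is $h^{-b}$-Lipschitz on $B(x(s),h^b)$.*

*Proof* Let $f$ be definable on $B(x_*,R)$, and let $D$ be the interior of this ball. By (S2), $f$ is analytic on a definable open set $U\subset D$ with $\dim(D\setminus U)<n$. Consider the definable map

$$\Phi(x,t)=\big(x+t^{-1}\nabla f(x),\,t\big),\qquad (x,t)\in D\times(0,\infty).$$

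Let $E$ be the union of $\Phi((D\setminus U)\times(0,\infty))$ and the set of critical values of $\Phi$ on $U\times(0,\infty)$. This set is definable. It has measure zero in $\mathbb R^{n+1}$, by (S2) and Sard's theorem. By Fubini's theorem, for almost every $y$ the set $\{t:(y,t)\in E\}$ has measure zero, and so it is finite by (S1). Fix such a $y$ with $\|y-x_*\|<R/2$.

For $t>0$, the coercive function $f+\frac t2\|\cdot-y\|^2$ has a minimizer on $\mathbb R^n$. Every minimizer $p$ satisfies

$$f(p)+\tfrac t2\|p-y\|^2\le f_*+\tfrac t2\|x_*-y\|^2.$$

Hence $\|p-y\|\le\|x_*-y\|$, so that $p\in D$, and also $f(p)\le f_*+tR^2/8$. The minimizers over $\mathbb R^n$ are thus the minimizers over $B(x_*,R)$, and by (S1) we can select one, $p(t)$, definably in $t$.

Stationarity means that $\Phi(p(t),t)=(y,t)$. For small $t$ this point is not in $E$. Therefore $p(t)\in U$ and $\nabla^2f(p(t))+tI$ is nonsingular. This matrix is positive semidefinite by minimality, so it is positive definite. Take $q$ from (S3), put $x(s)=p(s^q)$, and extend $x$ to $s=0$ by continuity. This proves (a) and (b).

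For (c), let $d(s)$ be half the distance from $x(s)$ to $\mathbb R^n\setminus U$. Let $\nu(s)$ be the least eigenvalue of $\nabla^2F_s(x(s))$, and let $M(s)$ be the maximum norm of the third derivative of $f$ on $B(x(s),d(s))$. The function $\min\{d,\nu,1/(1+M)\}$ is positive, bounded and definable. By (S3), it is at least a positive constant times a power of $s$ near $0$. This gives (c) for a sufficiently large $b$. □

On a fixed piece of this curve, spectral steps converge linearly with uniform constants.

**Proposition 2.3** *In the setting of Proposition 2.2, fix $h\in(0,\bar s)$. There are $\rho,K>0$ such that the following holds for all $s\in[h/2,h]$ and $\varepsilon\in(0,1/2]$. Spectral steps for $F_s$ with tolerance $0$, started in $B(x(s),\rho)$, reach a point $w$ with $\|\nabla F_s(w)\|\le\varepsilon$ within $K\log(1/\varepsilon)$ trials. The first such point satisfies $\|w-x(s)\|\le K\varepsilon$.*

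*Proof* By compactness of $[h/2,h]$, there are $R_0>0$ and $0<\kappa\le L$, independent of $s$, with

$$\kappa I\preceq\nabla^2F_s\preceq LI\quad\text{on }B(x(s),R_0).$$

Write $e(w)=F_s(w)-F_s(x(s))$. On this ball,

$$\tfrac\kappa2\|w-x(s)\|^2\le e(w)\le\tfrac L2\|w-x(s)\|^2,\qquad 2\kappa e(w)\le\|\nabla F_s(w)\|^2,$$

$$\kappa\|w-x(s)\|\le\|\nabla F_s(w)\|\le L\|w-x(s)\|.$$

Put $R_1=R_0/(1+\lambda_{\max}L)$, $\rho=R_1\sqrt{\kappa/L}$, and

$$W=\{w\in B(x(s),R_0):e(w)\le\kappa R_1^2/2\}.$$

Then $B(x(s),\rho)\subset W\subset B(x(s),R_1)$. All trial points from $w\in W$ lie in $B(x(s),R_0)$. The accepted one does not increase $e$, so it lies in $W$.

For $w\in W$, Taylor's inequality shows that (3) holds whenever the trial length is at most $1/(\gamma+L/2)$. Each step therefore takes a bounded number of trials, and its length is at least

$$\lambda_-=\min\{\lambda_{\min},\ \sigma_1/(\gamma+L/2)\}.$$

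By (3), each step multiplies $e$ by at most $\exp(-2\kappa\gamma\lambda_-^2)$. Since $\|\nabla F_s\|^2\le2L^2e/\kappa$ on $W$, the bound on the trials follows. Finally, $\|w-x(s)\|\le\varepsilon/\kappa$ at termination. □

Call a family *good* if there is a constant $C$ such that, for every $m=1,2,4,\dots$, round $m$ takes at most $Cm^2$ moves and its child satisfies $f(\bar w)-f_*\le C2^{-m}$. This is a measurable condition on $(y,q,h,u)$.

**Proposition 2.4** *If $f$ is $C^1$ and subanalytic near a global minimizer, then a family is good with positive probability.*

*Proof* Take $y$, $q$ and $x(\cdot)$ as in Proposition 2.2. By part (a), for every sufficiently small $h>0$ there is an $M$ such that

$$x(hs)=\sum_{l\ge0}a_ls^l\quad(0\le s\le1),\qquad \|a_l\|\le M16^{-l}. \tag{8}$$

Fix such an $h$, take $\rho$ and $K$ from Proposition 2.3, and let $u\in B(x(h),\rho)$. We show that these data give a good family. The proposition then follows from Fubini's theorem, because $y$, $q$, $h$ and $u$ have each been restricted, in turn, to a set of positive probability.

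Let $\Lambda$ be a Lipschitz constant of $s\mapsto x(hs)$ on $[1/2,1]$. Let $m$ be so large that $K16^{-m}+\Lambda/(2m)\le\rho$. We claim that in round $m$

$$\|u_i-x(hs_i)\|\le K16^{-m},\qquad i=0,\dots,m. \tag{9}$$

For $i=0$ this is Proposition 2.3, since $s_0=1$. If (9) holds for some $i<m$, then $u_i\in B(x(hs_{i+1}),\rho)$, and Proposition 2.3 gives (9) for $i+1$. Each parent costs at most $Km\log16$ trials, so the round takes $O(m^2)$ moves.

Let $T$ be the sum of the terms of degree at most $m$ in (8). Then $T(0)=x(0)$ and $\|x(hs_i)-T(s_i)\|\le M16^{-m}$. By (5) and (9),

$$\|\bar w-x(0)\|=\Big\|\sum_{i=0}^m\omega_i\big(u_i-T(s_i)\big)\Big\|\le8^m(K+M)16^{-m}=(K+M)2^{-m}.$$

Since $f$ is locally Lipschitz and $f(x(0))=f_*$, we obtain $f(\bar w)-f_*=O(2^{-m})$. The finitely many earlier rounds terminate, and they are covered by enlarging $C$. □

We can now prove the main result. Part (i) contains the conclusion of [16, Theorem 2.1], and its almost sure statement follows the classical argument for random search [22]. Parts (ii) and (iii) give the rates. Let $X_*$ denote the set of global minimizers.

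**Theorem 2.1** *Let $f$ be continuously differentiable, let $\Omega_0$ be compact, and let $\{x_k\}$ be generated by Algorithm 2.*

*(i) For every outcome, $\nabla f(x_k)\to0$. Almost surely, $f(x_k)\to f_*$. Both statements also hold without Step 3.*

*(ii) Suppose also that $f$ is subanalytic near at least one global minimizer, and that $\eta_k=O(\beta^k)$ for some $\beta\in(0,1)$. Then almost surely there are $C,c>0$ such that*

$$f(x_k)-f_*\le Ce^{-c\sqrt k}\qquad\text{for all }k.$$

*(iii) If, in (ii), $f$ is subanalytic near every global minimizer, then almost surely a bound of the same form holds for $\|\nabla f(x_k)\|+\operatorname{dist}(x_k,X_*)$.*

*Proof* (i) By (6) and Proposition 2.1, $x_k,z_k\in\Omega_0$ and $\nabla f(x_k)\to0$.

Fix $\varepsilon>0$ and a ball on which $f\le f_*+\varepsilon$. Before mutation, the first child in $\mathrm{GA}(z_k)$ lies in the bounded set $\Omega_0+[-r,r]^n$. Conditionally on the previous iterations, it is mutated into that ball with probability at least a positive constant independent of $k$. Almost surely this happens for infinitely many $k$. The GA keeps its best individual, so (6) gives $f(x_{k+1})\le f_*+\varepsilon$ for these $k$. By (7), $\limsup f(x_k)\le f_*+\varepsilon$. Now let $\varepsilon\to0$ along a sequence.

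(ii) The families are independent and identically distributed, and their work does not depend on the iterates after $x_0$. By Proposition 2.4, almost surely some family $J$ is good, with a constant $C_1$. It completes all rounds up to round $m$ within $2C_1m^2$ moves.

For large $k$, let $m$ be the last round that this family completes during iterations $0,\dots,k-1$, and let $k'$ be the iteration in which that round ends. Round $2m$ is unfinished, so Remark 2(iv) gives

$$\lfloor k/2^{J+1}\rfloor\le8C_1m^2.$$

Thus $m\ge c_1\sqrt k$ for some $c_1>0$. Also $k'\ge m$, by Remark 1(i). From (6) and (7),

$$f(x_k)-f_*\le f(x_{k'+1})-f_*+\tau_{k'+1}\le C_12^{-m}+\tau_m.$$

Since $\tau_m=O(\beta^m)$, the bound holds for large $k$. Enlarging $C$ covers the remaining $k$.

(iii) The compact set $X_*$ has a compact neighbourhood $V$, a finite union of balls, on which $f$ and $\nabla f$ are definable. The function $\|\nabla f\|+\operatorname{dist}(\cdot,X_*)$ is continuous and definable on $V$, and it vanishes where $f=f_*$. By (S4), it is at most $C(f-f_*)^\alpha$ on $V$. Since $x_k\in\Omega_0$ and $f(x_k)\to f_*$, eventually $x_k\in V$. Now apply (ii). □

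**Remark 3** The tolerances used in the experiments of [16] are geometric, as (ii) requires. The proof of (ii) does not use the compactness of $\Omega_0$. It therefore applies to every real analytic function that attains its minimum. An example is the molecular conformation energy of [16] with realizable distances, whose minimizers are not isolated.

### 2.4 A variant with finite-difference Newton steps

Algorithm 1 keeps $h$ fixed, which keeps the regularized problems uniformly conditioned. If linear systems may be solved, we can instead keep $m$ fixed and square $h$ in each round.

**Algorithm 3 (Family with Newton steps)**

*Start:* Draw $y,h,q$ as in Algorithm 1. Independently, draw $m$ with the law of $q$, and then independent points $u_0,\dots,u_m\sim\mathcal N(x_0,\xi^2I)$. Repeat the following round.

1. Let $\Pi$ be the polynomial curve of degree at most $m$ with $\Pi(hs_i)=u_i$ for all $i$. Release the child $\Pi(0)$.
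2. For $i=0,\dots,m$:
   - set $s=h^2s_i$ and $w=\Pi(s)$;
   - let $A$ be the forward-difference Jacobian of $\nabla F_s$ at $w$ with increment $h^m$, replaced by $I$ if it is singular;
   - repeat $m$ times the update $w\leftarrow w-A^{-1}\nabla F_s(w)$, and set $u_i=w$.
3. Replace $h$ by $h^2$.

A move is now the release of a child or one update of $w$, including the computation of $A$ when needed. It uses at most $n+1$ gradients. Every round has $1+m(m+1)$ moves.

**Theorem 2.2** *Let $f$ be continuously differentiable and subanalytic near a global minimizer, and let $\Omega_0$ be compact. Run Algorithm 2 with the families of Algorithm 3. Then Theorem 2.1(i) holds, and almost surely there are $C,c>0$ such that*

$$\min_{l\le k}f(x_l)-f_*\le C\exp(-e^{ck})\qquad\text{for all }k.$$

*If also $\eta_k=O(\beta^k)$ with $\beta\in(0,1)$, then almost surely $f(x_k)-f_*=O(\beta^k)$.*

*Proof* The proof of Theorem 2.1(i) does not involve the families. For the rates, take $y,q,x(\cdot),b$ from Proposition 2.2, and let $m=4b+3$. The constants $C_1,C_2$ below do not depend on $h$. We show that, for all sufficiently small $h$, a round preserves the property

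$$\|u_i-x(hs_i)\|\le h^m,\qquad i=0,\dots,m. \tag{10}$$

Let $T$ be the Taylor polynomial of $x(\cdot)$ at $0$ of degree $m$. Then $x-T=O(h^{m+1})$ on $[0,h]$. By (10), the polynomial $\Pi-T$ is $O(h^m)$ at the nodes $hs_i$. Lagrange's formula, rescaled to $[0,1]$, shows that it is $O(h^m)$ on $[0,h]$. Hence

$$\|\Pi(s)-x(s)\|\le C_1h^m\qquad(0\le s\le h). \tag{11}$$

Fix $s=h^2s_i$ and put $H_0=\nabla^2F_s(x(s))$. By Proposition 2.2(c), applied with $h^2$, we have $H_0\succeq h^{2b}I$, and the Hessian is $h^{-2b}$-Lipschitz on $B(x(s),h^{2b})$. For small $h$ this ball contains $B(x(s),(C_1+1)h^m)$, and so it contains all points used to form $A$.

For $w\in B(x(s),C_1h^m)$, write $\nabla F_s(w)=H_w(w-x(s))$, where $H_w$ is the mean of the Hessian on the segment from $x(s)$ to $w$. Each column of the difference matrix $A$ is likewise a mean of the corresponding column of the Hessian. Thus

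$$\|A-H_0\|+\|H_w-H_0\|\le C_2h^{m-2b}=C_2h^{2b+3}.$$

For small $h$, the matrix $A$ is therefore nonsingular, $\|A^{-1}\|\le2h^{-2b}$, and

$$\|I-A^{-1}H_w\|\le2C_2h^3\le h^2.$$

Each update multiplies the distance to $x(s)$ by at most $h^2$, and in particular stays in $B(x(s),C_1h^m)$. After $m$ updates the distance is at most $h^{2m}C_1h^m\le(h^2)^m$. This is (10) with $h^2$ in place of $h$.

Suppose that the initial value $h_0$ of $h$ is small enough and that the initial points satisfy (10). By (11), the child of round $l=0,1,\dots$ then has value $f_*+O(h_0^{2^l})$. By Fubini's theorem a family has this property with positive probability, so almost surely some family $J$ has it.

That family releases a child every $P=2^{J+1}(1+m(m+1))$ iterations. For $k\ge P$, it releases one in an iteration $k'\in[k-P,k-1]$, in a round $l\ge k/P-2$. By (6),

$$f(x_{k'+1})-f_*=O\big(h_0^{\,2^{k/P-2}}\big).$$

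This gives the first bound for any $0<c<(\log2)/P$. The second follows because $f(x_k)\le f(x_{k'+1})+\tau_{k-P}$ by (7). □

## 3 Lower bounds

We first show that HSG without the new operator does not achieve these rates, even on a rational function with a single stationary point.

**Proposition 3.1** *Let $n\ge3$, $x_0\ne0$ and*

$$f(x)=\frac{1}{4\lambda_{\max}}\,\frac{\|x\|^4}{1+\|x\|^2}.$$

*If Step 3 of Algorithm 2 is omitted, then almost surely $\liminf_kk^2(f(x_k)-f_*)>0$. This holds with or without the midpoint test in Step 5.*

*Proof* We have $f_*=0$ and $\nabla f(x)=\big(1-(1+\|x\|^2)^{-2}\big)x/(2\lambda_{\max})$. A gradient step with $\lambda\le\lambda_{\max}$, including a halved step, maps $x$ to $x^+=(1-\theta)x$ with $0\le\theta\le\min\{1/2,\|x\|^2\}$. Since $(1-\theta)^{-2}\le1+6\theta$ on $[0,1/2]$,

$$\|x^+\|^{-2}\le\|x\|^{-2}+6. \tag{12}$$

Draw in advance the uniform points and the mutation vectors of $\mathrm{GA}(z_k)$. Each coordinate of an individual equals that coordinate of one uniform point plus the same coordinate of some of the mutation vectors. The number of such patterns is bounded in terms of $n,N,G$. For a fixed pattern and given $z_k$, the coordinates are independent and have densities at most $1/(2r)$. By a union bound, the probability that some individual lies in a given Borel set is at most a constant times the volume of that set.

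Apply this to $\{0\}$ and to $B(0,(k+1)^{-1/2})$. Since $n\ge3$, the Borel–Cantelli lemma gives, almost surely, a finite $K$ such that $\|w_k\|^{-2}\le K(k+1)$ for all $k$. By (12) and induction,

$$\|x_k\|^{-2}\le\|x_0\|^{-2}+(K+6)k,$$

which proves the claim. □

Next we show that subanalyticity cannot be replaced by infinite differentiability. The proof nests the classical hidden-bump construction [19].

**Proposition 3.2** *Consider any randomized method that evaluates $f$ and its derivatives at points $v_1,v_2,\dots$, each chosen measurably from the previous answers and a random seed. There is a coercive $C^\infty$ function $f$ such that, almost surely, for every $a>0$,*

$$\min_{i\le k}f(v_i)-f_*\ge e^{-k^a}\qquad\text{for infinitely many }k.$$

*Proof* Let $f_0\ge0$ be smooth, coercive and zero on $B(0,1)$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Put $\rho_0=1$. For $j\ge1$, choose $\rho_j\le\rho_{j-1}/4$ so small that

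$$k_j=\Big\lfloor2^{-j}\Big(\frac{\rho_{j-1}}{4\rho_j}\Big)^n\Big\rfloor\ge j\qquad\text{and}\qquad\rho_j^{\,j}\ge\exp(-k_j^{1/j}).$$

Put $p_0=0$, draw $p_j$ uniformly from $B(p_{j-1},\rho_{j-1}/4)$, and set

$$f(x)=f_0(x)-\sum_{j\ge1}\rho_j^{\,j}\,\chi\Big(\frac{x-p_j}{\rho_j}\Big).$$

The series converges uniformly with all its derivatives. Since $B(p_j,\rho_j)\subset B(p_{j-1},\rho_{j-1}/2)$, the minimum is $f_*=-\sum_j\rho_j^{\,j}$, attained at $\lim p_j$.

Outside $B(p_j,\rho_j)$ we have $f-f_*\ge\rho_j^{\,j}$, and $f$ agrees there with the function built from the first $j-1$ bumps. Until it enters this ball, the method therefore follows its run on that function. Given $p_1,\dots,p_{j-1}$, this run is independent of $p_j$. So the probability of entering the ball within $k_j$ evaluations is at most $k_j(4\rho_j/\rho_{j-1})^n\le2^{-j}$.

By the Borel–Cantelli lemma, almost surely the error after $k_j$ evaluations is at least $\exp(-k_j^{1/j})$ for all large $j$. By Fubini's theorem, this holds almost surely for some fixed choice of the centres $p_j$. □

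## 4 Final remarks

With the extrapolation crossover, the stationarity theorem for HSG becomes a theorem on global optimality with a rate. For a $C^1$ objective that is subanalytic near a global minimizer, and geometric tolerances, accuracy $\varepsilon$ is reached almost surely in $O(\log^2(1/\varepsilon))$ iterations. Finite-difference Newton steps reduce this to $O(\log\log(1/\varepsilon))$. Neither version needs the optimal value, a Lipschitz constant or a growth exponent.

These results describe the dependence on the accuracy for a fixed objective. The constants include the wait for a good family, which may be very long, especially in high dimension. The crossover can also amplify errors in the parents by a factor of up to $8^m$, so high accuracy would require extended precision. We have not carried out numerical experiments.

We do not know whether spectral steps and crossover alone can give a linear rate under the hypotheses of Theorem 2.1(ii).

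## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Bach, F.: On the effectiveness of Richardson extrapolation in data science. SIAM J. Math. Data Sci. **3**, 1251–1277 (2021)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
5. Chow, S.N., Mallet-Paret, J., Yorke, J.A.: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comput. **32**, 887–899 (1978)
6. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)
7. Dong, J., Tong, X.T.: Replica exchange for non-convex optimization. J. Mach. Learn. Res. **22** (2021). arXiv:2001.08356
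8. van den Dries, L.: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. Am. Math. Soc. **15**, 189–193 (1986)
9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
11. Engquist, B., Ren, K., Yang, Y.: An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923 (2022)
12. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
13. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072 (2019)
14. Huynh, E., Engquist, B.: Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465 (2026)
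15. La Cruz, W., Martínez, J.M., Raydan, M.: Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. Math. Comput. **75** (2006)
16. La Cruz, W., Noguera, G.: Hybrid spectral gradient method for the unconstrained minimization problem. J. Glob. Optim. **44**, 193–212 (2009)
17. Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. **9**, 265–266 (1973)
18. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. **63**, 391–409 (1992)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
20. Qian, Y., Pan, S.: Convergence of a class of nonmonotone descent methods for KL optimization problems. arXiv:2201.00639 (2022)
21. Raydan, M.: The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. SIAM J. Optim. **7**, 26–33 (1997)
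22. Solis, F.J., Wets, R.J.-B.: Minimization by random search techniques. Math. Oper. Res. **6**, 19–30 (1981)
23. Stoer, J., Wechs, M., Mizuno, S.: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862 (1998)
24. Wright, A.H.: Genetic algorithms for real parameter optimization. In: Foundations of Genetic Algorithms, pp. 205–218. Morgan Kaufmann (1991)
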